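# Deep ReLU neural networks in high-dimensional approximation with relative accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unit ball of the Hölder–Zygmund space of mixed smoothness 2 with zero boundary values shrinks exponentially as the dimension $d$ grows. We ask for the least size $W$ of a deep ReLU architecture that approximates this ball in the norm of $\mathring W^1_p$ to within $\varepsilon$ times its radius. With $\ell=\log(1/\varepsilon)$, the answer is
$$\log W\asymp \log d+\ell+\frac{\ell\,\log(1+d/\ell)}{\log(2p)},$$
with constants independent of $d$, $\varepsilon$ and $p\in[1,\infty]$. Thus the size is quasi-polynomial for every fixed finite $p$, and it is polynomial exactly when $p$ grows at least like a power of $d$. For $p\le2$, which includes the energy norm, we also find the asymptotically exact exponent of $d$. Deterministic methods based on linear information, sparse grids among them, are superpolynomial for every $p$. The main tool is a low-rank approximation theorem, derived from the Prékopa–Leindler inequality.

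## 1 Introduction

Mixed smoothness is a standard assumption for weakening the curse of dimensionality. It underlies sparse grids [4], and deep ReLU networks inherit the rates of sparse grids by emulating them [20].

Dũng and Nguyen [5] made the dependence on the dimension explicit. Let $\mathring U^\alpha_\infty$, $1<\alpha\le2$, be the unit ball of the Hölder–Zygmund space of mixed smoothness $\alpha$ on $\mathbb I^d=[0,1]^d$ with zero boundary values. They approximate it in $\mathring W^1_p$ with error $\tau$ by networks of size $O(B^{-d}\tau^{-1/(\alpha-1)}\log(1/\tau))$, where in many cases $B>1$. They also observe [5, Remark 4.6] that the class itself shrinks exponentially. For fixed $\tau$ and large $d$, the zero network is therefore already accurate enough.

This observation leads to our question: *how large must a network be to beat the zero network by a given factor, and how does this depend on $p$?* We answer it for $\alpha=2$, the classical setting of sparse grids. Put
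$$U_d:=\mathring U^2_\infty,\qquad r_{d,p}:=\sup_{f\in U_d}\|f\|_{\mathring W^1_p}.$$
Let $W_p(\varepsilon,d)$ be the least size of an architecture which, for every $f\in U_d$, has an output in $\mathring W^1_p$ at distance at most $\varepsilon r_{d,p}$ from $f$.

We recall the closest results. For $\alpha=2$ the base in [5] satisfies $B<2$, while $r_{d,p}\le 6d\,8^{-d}$. The resulting bound for $W_p(\varepsilon,d)$ grows faster than $4^d$. The later super-approximation rates [15, 23, 24] improve the dependence on the accuracy for fixed $d$. The bounds of [16] have mild dependence on $d$, but concern symmetric functions and the absolute error.

The relative error is the normalized criterion of tractability theory [21]. For tensor powers of operators between Hilbert spaces it is understood through singular values, and the typical information complexity is quasi-polynomial [9, 11, 12]. Kunsch [13] obtained polynomial bounds for randomized uniform approximation in certain periodic Hilbert spaces. These results do not cover $U_d$, which is not a Hilbert ball. We know of no earlier estimate describing the passage between the two behaviours as $p$ varies.

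Our contribution is as follows. Throughout, $d\ge2$, $0<\varepsilon\le1/4$, $\ell:=\log(1/\varepsilon)$, and
$$\Lambda:=\log d+\ell+\frac{\ell\,\log(1+d/\ell)}{\log(2p)},$$
where the last term is zero for $p=\infty$.

1. For all $1\le p\le\infty$ we have $c\Lambda\le\log W_p(\varepsilon,d)\le C\Lambda$ with absolute constants (Theorems 4.1 and 4.2). So there is no curse of dimensionality, and in relative terms the stronger norms are the easier ones.
2. For $1\le p\le2$ and depth at most $d^2$, the least size is $d^{(1+o(1))\,\ell/\log(1/\lambda_p)}$ as $d\to\infty$ and then $\varepsilon\to0$. Here $\lambda_p$ is the second singular value of an explicit univariate operator, and $\lambda_1=1/3$ (Theorem 4.3).
3. For $\varepsilon=1/d$ and every $p$, a deterministic method needs at least $d^{c\log d/\log\log d}$ linear functionals of $f$ when $d$ is large (Theorem 4.4). In contrast, networks of size $d^C$ suffice as soon as $p\ge\sqrt d$.

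The proofs differ from those of [5], where a Faber series is truncated. We divide $f$ by the largest function of the class, which turns the Green operator into a Markov operator. We then approximate by sums of products of univariate functions chosen according to $f$. The central step is Lemma A.2. It shows that a function which is nearly orthogonal to all products has a small image in $L_p$, and the estimate improves as $p$ grows.

Several ingredients are borrowed. Lemma A.2 is akin to Latała's moment estimates for Gaussian chaoses [14], and it uses the Prékopa–Leindler inequality as Maurey did in [19]. The greedy selection is of the type used in [1] and, for tensors, in [8]. Conformal maps were combined with noise operators in [7]. Lower bounds through pseudo-dimension and packing go back to [17]. The proof of Theorem 4.4 is a rigidity estimate in $L_1$, in the sense studied in [18].

Section 2 collects facts on networks. Section 3 introduces the Markov operator and states the low-rank approximation theorem, which is proved in the Appendix. Section 4 contains the main results, and Section 5 some concluding remarks.

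**Notation.** We write $\log$ for the binary logarithm, $[d]=\{1,\dots,d\}$, and $\|\cdot\|_p$ for the $L_p$ norm with respect to Lebesgue measure. The letters $C,c$ denote positive absolute constants. For a univariate function $v$ we put $v_d(\boldsymbol x)=\prod_{i\le d}v(x_i)$; this notation is used only for $v=w,\nu,\mu$ below. Densities are identified with their measures.

## 2 Deep ReLU neural networks

We use the definitions of [5, Section 2]. A network $\Phi$ of depth $L$ is a sequence of $L$ affine maps. Its output $\mathcal N(\Phi,\cdot)$ is their composition, with $\max(\cdot,0)$ applied coordinatewise in between. An architecture fixes the dimensions of the layers and the positions where nonzero weights and biases are permitted. Its size is the number of these positions.

**Lemma 2.1** ([22, Proposition 2.6]; for the last property see [5, Lemma 4.1] and [6, Lemma 4.2]). *For $0<\delta<1$ there is a network of size at most $Cd\log(d/\delta)$ and depth at most $C\log d\log(d/\delta)$ whose output on $[-1,1]^d$ differs from $x_1\cdots x_d$ by a function that is $\delta$-Lipschitz in each variable. The output vanishes whenever some $x_i=0$.*

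For $n,M\in\mathbb N$ and $A\ge1$, let $\Sigma(n,M,A)$ be the set of functions
$$\sum_{j=1}^n c_j\prod_{i=1}^d u_{j,i}(x_i),\qquad |c_j|\le A,\quad |u_{j,i}|\le1,$$
where each $u_{j,i}$ is continuous, piecewise linear on the uniform mesh of width $1/M$, and zero at $0$ and $1$.

**Lemma 2.2.** *Let $0<\tau<1$ and $b=\log(dnMA/\tau)$. There is an architecture of size at most $Cnd(M+b)$ and depth at most $Cb\log d$ that approximates every element of $\Sigma(n,M,A)$ in $\mathring W^1_p$ with error at most $\tau$.*

*Proof.* Compute each $u_{j,i}$ exactly by one hidden layer with fixed knots. Apply Lemma 2.1 with $\delta=\tau/(2dnMA)$ to each product, and add the results with coefficients $c_j$. The output vanishes on the boundary. Since $u_{j,i}$ is $2M$-Lipschitz, every partial derivative of the error is at most $2nMA\delta=\tau/d$ in absolute value. ∎

**Lemma 2.3.** *Consider an architecture of size $W\ge2$ and depth $L$. Let $\pi$ be a probability measure and $v$ a positive continuous function on $(0,1)^d$, and let $0<\delta\le1/2$. Suppose that $F_1,\dots,F_K$ are bounded by 1 in absolute value and have mutual distances at least $3\delta$ in $L_1(\pi)$. If each $F_j$ is within $\delta$ in $L_1(\pi)$ of some $\mathcal N(\Phi,\cdot)/v$, then*
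$$\log K\le C\min(W^2,\,LW\log W)\log(1/\delta).$$

*Proof.* The outputs form a class of pseudo-dimension $V\le C\min(W^2,LW\log W)$, see [2]. Division by $v$ and truncation to $[-1,1]$ do not increase the pseudo-dimension. The truncated approximants are $\delta$-separated in $L_1(\pi)$. By Haussler's packing bound [10], there are at most $e(V+1)(4e/\delta)^V$ of them. ∎

## 3 The Green operator and high-dimensional low-rank approximation

### 3.1 Function spaces

Let $\Delta_h^2f(x)=f(x+2h)-2f(x+h)+f(x)$. The class $U_d$ consists of the continuous functions $f$ on $\mathbb I^d$ that vanish on the boundary and satisfy
$$\Big|\prod_{i\in S}\Delta^2_{h_i}f\Big|\le\prod_{i\in S}h_i^2\qquad\text{for all }S\subset[d],$$
wherever the left side is defined. Here $\Delta^2_{h_i}$ acts on $x_i$. The space $\mathring W^1_p$ of Sobolev functions with zero trace has the norm $(\sum_i\|\partial_if\|_p^p)^{1/p}$, with a maximum for $p=\infty$.

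Put
$$G(x,y)=\min(x,y)(1-\max(x,y)),\qquad \mathcal Gh(x)=\int_0^1G(x,y)h(y)\,dy,$$
$$w(x)=\mathcal G1(x)=\tfrac12x(1-x),\qquad \omega=\|w\|_p\in[\tfrac1{12},\tfrac18],\qquad \varrho=d^{1/p}\omega^d .$$

**Lemma 3.1.** *We have $U_d=\{\mathcal G^{\otimes d}g:\|g\|_\infty\le1\}$ and $2\varrho\le\|w_d\|_{\mathring W^1_p}\le r_{d,p}\le6\varrho$.*

*Proof.* The kernel $G$ is nonnegative and concave in $x$. Hence $\int|\Delta^2_hG(\cdot,y)(x)|\,dy=-\Delta_h^2w(x)=h^2$. Together with $w\le1$, this gives one inclusion.

Conversely, let $f\in U_d$ and $h=2^{-m}$. At the points of the grid of width $h$,
$$f(\boldsymbol x)=h^d\sum_{\boldsymbol y}g_h(\boldsymbol y)\prod_iG(x_i,y_i).$$
Here $\boldsymbol y$ runs over the interior grid points, and $g_h$ is $(-h^{-2})^d$ times the centred mixed second difference of $f$. Since $|g_h|\le1$, a weak-$*$ limit of the corresponding step functions provides $g$.

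From $\int|\partial_xG|\,dy\le1/2$ we get $|\partial_if|\le\frac12\prod_{j\ne i}w(x_j)$, so $r_{d,p}\le\varrho/(2\omega)\le6\varrho$. Finally, $\|w_d\|_{\mathring W^1_p}=\varrho\|w'\|_p/\omega\ge2\varrho$. ∎

Every $u\in\mathring W^1_p$ satisfies $\|u\|_p\le\|\partial_iu\|_p$ for each $i$. Therefore
$$\|u\|_{\mathring W^1_p}\le\varepsilon r_{d,p}\quad\Longrightarrow\quad\|u\|_p\le6\varepsilon\omega^d.\tag{3.1}$$

### 3.2 A Markov operator

Let $p<\infty$. Define probability densities $t(x,\cdot)$, $\nu$ and $\mu$ on $(0,1)$ by
$$t(x,y)=\frac{G(x,y)}{w(x)}=2\min\Big(\frac yx,\frac{1-y}{1-x}\Big),\qquad \nu=\Big(\frac w\omega\Big)^p,\qquad \mu(y)=\int t(x,y)\,d\nu(x).$$
Then
$$\|u/w_d\|_{L_p(\nu_d)}=\omega^{-d}\|u\|_p.\tag{3.2}$$
Since $\nu$ is the Beta$(p+1,p+1)$ density,
$$\int\frac{d\nu}{x(1-x)}=4+\frac2p,\qquad\int(2x-1)^2\,d\nu=\frac1{2p+3}.\tag{3.3}$$
With $\bar y=\min(y,1-y)$ we have $2\bar y\le t(x,y)\le2\bar y/(x(1-x))$. Consequently,
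$$2\bar y\le\mu(y)\le12\bar y,\qquad t(x,y)\ge\mu(y)/6.\tag{3.4}$$

Let $H=L_2(\mu)$. We write $\|\cdot\|$ for the norm and $\langle\cdot,\cdot\rangle$ for the bilinear pairing of $H$ and of its tensor powers. For $z\in\mathbb C$ put
$$Th=\mathcal Gh/w,\qquad J_zh=\langle h,1\rangle+z(h-\langle h,1\rangle),\qquad T_z=TJ_z,\qquad\mathcal G_z=\mathcal GJ_z.$$
By (3.4), the kernel $(1-z)\mu+zt$ of $T_z$ is nonnegative for $0\le z\le6/5$. It has integral 1 in $y$, and its $\nu$-average in $x$ is $\mu$. Jensen's inequality gives
$$\|T_z:L_q(\mu)\to L_q(\nu)\|\le1\qquad(0\le z\le6/5,\ q\ge1).\tag{3.5}$$

### 3.3 Low-rank approximation

**Theorem 3.1.** *Let $1\le p\le\infty$. There are $n,M,A\le2^{C\Lambda}$ such that every $f\in U_d$ is within $\varepsilon\varrho$ in $\mathring W^1_p$ of an element of $\Sigma(n,M,A)$.*

The proof is in Subsection A.2.

## 4 Approximation by deep ReLU neural networks

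### 4.1 Upper evaluation

**Theorem 4.1.** *For $1\le p\le\infty$ we have $\log W_p(\varepsilon,d)\le C\Lambda$. This bound is achieved with depth at most $C(d+\ell)\log d$.*

*Proof.* Combine Theorem 3.1 with Lemma 2.2 for $\tau=12^{-d}\varepsilon\le\varepsilon\varrho$. The error is at most $2\varepsilon\varrho\le\varepsilon r_{d,p}$. Since $\Lambda\le C(d+\ell)$, we have $b\le C(d+\ell)$, and both bounds follow. ∎

This is the order of depth that [5, Theorem 4.1] allows for the same absolute error.

### 4.2 Lower evaluation

Give $\{\pm1\}^d$ the uniform measure. We identify a function $\gamma$ on it with the multilinear polynomial $\sum_S\hat\gamma(S)z_S$, where $z_S=\prod_{i\in S}z_i$. Bonami's inequality [3] states that
$$\|Y\|_{L_q}\le(q-1)^{k/2}\|Y\|_{L_2}\qquad(q\ge2,\ \deg Y\le k).\tag{4.1}$$
The operator $T$ maps $2y-1$ to $s(x):=(2x-1)/3$. Applying Lemma 3.1 to $g(\boldsymbol y)=\gamma(2y_1-1,\dots,2y_d-1)$, we obtain
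$$f_\gamma(\boldsymbol x):=w_d(\boldsymbol x)\,\gamma(s(x_1),\dots,s(x_d))\in U_d\qquad\text{whenever }|\gamma|\le1.\tag{4.2}$$
We also use the Gilbert–Varshamov bound: $\{\pm1\}^N$ contains a *code* of at least $e^{N/8}$ vectors, any two of which differ in at least $N/4$ places.

**Theorem 4.2.** *For $1\le p\le\infty$ we have $\log W_p(\varepsilon,d)\ge c\Lambda$, with no restriction on the depth or on the weights.*

*Proof.* Write $W=W_p(\varepsilon,d)$. We bound each of the three terms of $\Lambda$ by $C\log W$.

*First term.* By Lemma 3.1, the output approximating $w_d$ is not identically zero on the cube. It vanishes on the boundary, so it depends on every variable. Hence $W\ge d\ge2$.

*Second term.* Let $p<\infty$. Fix a smooth $\psi\ne0$ supported in $(0,1)$ with $|\psi''|\le1$. Put $\delta=\|\psi\|_1/6$ and $m=\lfloor\sqrt{\delta/\varepsilon}\rfloor$. We may assume $m\ge1$, since otherwise $\ell\le C$. For $\boldsymbol\eta$ in a code of length $m$ let
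$$F_{\boldsymbol\eta}(\boldsymbol x)=\sum_{j=0}^{m-1}\eta_j\psi(mx_1-j),\qquad v(\boldsymbol x)=m^{-2}\prod_{i>1}w(x_i),\qquad\pi=dx_1\otimes\nu_{d-1}.$$
Then $vF_{\boldsymbol\eta}\in U_d$, and the $F_{\boldsymbol\eta}$ are $3\delta$-separated in $L_1(\pi)$. By (3.1), each of them is within $6\omega m^2\varepsilon\le\delta$ of an output divided by $v$. Lemma 2.3 gives $m\le CW^2$, that is, $\ell\le C\log W$.

For $p=\infty$ the same conclusion holds. Indeed, Lemma 3.1 gives $W_\infty(\varepsilon,d)\ge W_q(4\varepsilon,d)$ for all sufficiently large finite $q$.

*Third term.* Let $p<\infty$ and $k=\lfloor\ell/(15\log(2p))\rfloor$. If $k=0$, the term is at most $15\log(1+d)$. If $\ell>d$, it is at most $\ell$. So assume $k\ge1$ and $\ell\le d$, and put $N=\binom dk\ge(1+d/\ell)^k$.

By Hölder's inequality and (4.1) with $q=4$, polynomials of degree $k$ satisfy $\|Y\|_{L_2}\le3^k\|Y\|_{L_1}$. By the Hahn–Banach theorem, for every sign vector $(\eta_S)_{|S|=k}$ there is therefore a function $\gamma$ with
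$$|\gamma|\le1,\qquad\hat\gamma(S)=3^{-k}N^{-1/2}\eta_S\quad(|S|=k).$$
Let $\boldsymbol\eta$ run over a code of length $N$. The functions $\prod_{i\in S}s(x_i)$, $S\subset[d]$, are orthogonal in $L_2(\nu_d)$, and $\int s^2d\nu\ge1/(45p)$ by (3.3). Hence the squared distances in $L_2(\nu_d)$ between the functions $f_\gamma/w_d$ are at least $(405p)^{-k}$.

These functions are bounded by 1, so their distances in $L_1(\nu_d)$ are at least
$$\tfrac12(405p)^{-k}\ge\tfrac12(2p)^{-9k}\ge\tfrac12\varepsilon^{3/5}\ge18\varepsilon,$$
where we used $\ell\ge15$. By (3.1) and (3.2), Lemma 2.3 applies with $v=w_d$ and $\delta=6\varepsilon$. It gives $N\le CW^2\ell$. Thus $k\log(1+d/\ell)\le C\log W$, as required. ∎

**Remark 4.1.** Let $p$ depend on $d$. Then $W_p(\varepsilon,d)$ is bounded by a polynomial in $d$ and $1/\varepsilon$ if and only if $\log d=O(\log(2p))$. Sufficiency follows from Theorem 4.1, and necessity from Theorem 4.2 with $\varepsilon=1/d$. In the energy norm, for instance, $W_2(1/d,d)=d^{\Theta(\log d)}$.

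### 4.3 The exponent of the dimension for $p\le2$

The operator $T:H\to L_2(\nu)$ is injective, and it is Hilbert–Schmidt by Lemma A.1. Its largest singular value is 1, attained on the constants. Let $\lambda_p$ be the next one. By (3.5) with $z=6/5$, we have $0<\lambda_p\le5/6$.

For $p=1$ we have $\mu=\nu$, the operator $T$ is self-adjoint, and
$$Tx^j=\frac{2(1+x+\dots+x^j)}{(j+1)(j+2)}.$$
Its eigenfunctions are therefore the orthogonal polynomials, and $\lambda_1=1/3$.

Define $W^*_p(\varepsilon,d)$ as $W_p(\varepsilon,d)$, allowing only architectures of depth at most $d^2$.

**Theorem 4.3.** *Let $1\le p\le2$. For every fixed $\varepsilon$,*
$$\frac{\ell}{\log(1/\lambda_p)}-C\log\ell\ \le\ \liminf_{d\to\infty}\frac{\log W_p^*(\varepsilon,d)}{\log d}\ \le\ \limsup_{d\to\infty}\frac{\log W_p^*(\varepsilon,d)}{\log d}\ \le\ \frac{\ell}{\log(1/\lambda_p)}+C.$$

*Proof.* Write $\lambda=\lambda_p$. Let $\phi_0=1,\phi_1,\dots$ be an orthonormal basis of $H$ consisting of singular vectors of $T$, in order of decreasing singular values. Let $T\phi_1=\lambda\chi$.

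*Upper bound.* Let $k$ be the least integer with $24\lambda^k\le\varepsilon$. By Lemma A.4(ii), the operator $\partial\mathcal G:H\to L_2(\mathbb I)$ has Hilbert–Schmidt norm at most 1. Choose $m$, independent of $d$, such that both $T$ and $\partial\mathcal G$ have norm at most $\lambda^k$ on the span of $\{\phi_j:j>m\}$.

Given $f=\mathcal G^{\otimes d}g\in U_d$, expand $g$ in the basis $\phi_{j_1}\otimes\dots\otimes\phi_{j_d}$. Let $\tilde g$ consist of the terms in which all indices are at most $m$ and at most $k$ indices are nonzero. There are at most $n=(1+dm)^k$ such terms.

Fix $i$, and split the discarded terms according to whether $j_i>m$. If $j_i\le m$, the other indices include one exceeding $m$ or at least $k$ nonzero ones. Since $p\le2$,
$$\|\partial_i\mathcal G^{\otimes d}(g-\tilde g)\|_p\le\omega^{d-1}\big\|(\partial\mathcal G\otimes T^{\otimes(d-1)})(g-\tilde g)\big\|_{L_2(dx_i\otimes\nu_{d-1})}\le2\lambda^k\omega^{d-1}.$$
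Thus $\|f-\mathcal G^{\otimes d}\tilde g\|_{\mathring W^1_p}\le\varepsilon\varrho$.

Let $P$ be piecewise linear interpolation on the mesh of width $1/M$, where $M=d^2$. Then $(P\mathcal G)^{\otimes d}\tilde g\in\Sigma(n,M,1)$ by Lemma A.4(ii). This function differs from $\mathcal G^{\otimes d}\tilde g$ by $o(\varrho)$ in $\mathring W^1_p$, uniformly in $f$. For the differentiated variable, this holds because $\partial P\mathcal G\to\partial\mathcal G$ in norm, by compactness. For the other variables it follows from Lemma A.4(ii) and (iii), with $z=1$ and the Hilbert norm.

Lemma 2.2 with $\tau=12^{-d}\varepsilon/2$ now gives total error at most $2\varepsilon\varrho$ for large $d$. The size is $O(d^{k+3})$ and the depth is $O(d\log d)$.

*Lower bound.* Let $k$ be the largest integer with $\lambda^k\ge220\varepsilon\sqrt\ell$. It suffices to show that the lower limit is at least $k-2$, and we may assume $k\ge1$.

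Take $k$ disjoint blocks of $m=\lfloor d/k\rfloor$ coordinates. Let $S$ run over the $N=m^k$ sets formed by one coordinate from each block. For independent uniform signs $\eta_S$ put
$$Y_{\boldsymbol\eta}=\frac1{\sqrt N}\sum_S\eta_S\prod_{i\in S}\phi_1(y_i),\qquad X_{\boldsymbol\eta}=\frac1{\sqrt N}\sum_S\eta_S\prod_{i\in S}\chi(x_i),\qquad F_{\boldsymbol\eta}=T^{\otimes d}\operatorname{sign}Y_{\boldsymbol\eta}.$$
Then $|F_{\boldsymbol\eta}|\le1$, $w_dF_{\boldsymbol\eta}\in U_d$, and $\int F_{\boldsymbol\eta}X_{\boldsymbol\eta}\,d\nu_d=\lambda^k\|Y_{\boldsymbol\eta}\|_{L_1(\mu_d)}$.

The variances of $Y_{\boldsymbol\eta}(\boldsymbol y)$ and $X_{\boldsymbol\eta}(\boldsymbol x)$ with respect to the signs are products of $k$ block averages. By the law of large numbers, they tend to 1 in $\mu_d$-probability and $\nu_d$-probability, respectively. Put $\theta=\sqrt{8\ell}$. For large $d$, the inequalities of Khintchine, Hoeffding and Cauchy–Schwarz give
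$$\mathbb E\|Y_{\boldsymbol\eta}\|_{L_1(\mu_d)}\ge\tfrac12,\qquad\mathbb E\int_{|X_{\boldsymbol\eta}|>\theta}|X_{\boldsymbol\eta}|\,d\nu_d\le\big(2e^{-\theta^2/4}+o(1)\big)^{1/2}\le2\varepsilon.$$

Let $F_1,\dots,F_K$ be a maximal $18\varepsilon$-separated subset of $\{F_{\boldsymbol\eta}\}$ in $L_1(\nu_d)$. By Bessel's inequality, each $\int F_jX_{\boldsymbol\eta}\,d\nu_d$ is a Rademacher sum of variance at most $1/N$. The expected maximum of these sums is therefore at most $\sqrt{2\ln K/N}$. Replacing $F_{\boldsymbol\eta}$ by a nearest $F_j$, we get
$$\frac{\lambda^k}2\le\sqrt{\frac{2\ln K}N}+18\varepsilon\theta+4\varepsilon\le\sqrt{\frac{2\ln K}N}+\frac{\lambda^k}4.$$
So $\ln K\ge\lambda^{2k}N/32$. Lemma 2.3 with $v=w_d$ and $\delta=6\varepsilon$ yields $\lambda^{2k}m^k\le C\ell\,d^2\,W_p^*\log W_p^*$, which proves the claim. ∎

### 4.4 Comparison with linear information

**Theorem 4.4.** *Let $1\le p\le\infty$. Let $k\ge1$ and $m\ge2$ be integers with $km\le d$, and let $\varepsilon<\frac1{72}(48\log m)^{-k}$. Suppose a deterministic method recovers every $f\in U_d$ in $\mathring W^1_p$ with error at most $\varepsilon r_{d,p}$ from $n$ linear functionals, possibly chosen adaptively. Then $n>m^k/4$.*

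*Proof.* Put $N=m^k$ and suppose $n\le N/4$. For $|S|=k$ and $p<\infty$, integrate the function (4.2) against
$$\prod_{i\in S}\operatorname{sign}(2x_i-1)\prod_{i\notin S}\frac{\nu(x_i)}{w(x_i)}.$$
By symmetry and $\int w|s|=1/96$, the result is $96^{-k}\hat\gamma(S)$. Hölder's inequality gives
$$|\hat\gamma(S)|\le12^k\omega^{-d}\|f_\gamma\|_p,$$
and this extends to $p=\infty$ by continuity.

Consider the functionals used by the method when all data are zero. As functionals of $\gamma$, they are represented by functions spanning a subspace $V\subset L_1(\{\pm1\}^d)$ of dimension at most $n$. If $|\gamma|\le1$ and $\gamma\perp V$, the method cannot distinguish $f_\gamma$ from $-f_\gamma$. By (3.1), then, $|\hat\gamma(S)|\le\delta:=6\cdot12^k\varepsilon<1$. By duality, there are $v_S\in V$ with $\|z_S-v_S\|_{L_1}\le\delta$.

Let $(b_j)$ be an Auerbach basis of $V$, so that $\|b_j\|_{L_1}=1$ and $|v|\le\|v\|_{L_1}\sum_j|b_j|$ for $v\in V$. The set $Z=\{\sum_j|b_j|\le N\}$ has measure at least $3/4$. The functions $e_S=(z_S-v_S)1_Z$ satisfy $\|e_S\|_{L_1}\le\delta$ and $|e_S|\le3N$.

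Fix $N$ distinct sets of size $k$, and form the $N\times N$ matrices
$$\Gamma=\big(\mathbb E[z_Sz_{S'}1_Z]\big),\qquad E=\big(\hat e_S(S')\big).$$
Then $0\preceq\Gamma\preceq I$, $\operatorname{tr}\Gamma\ge3N/4$, and $\Gamma-E$ has rank at most $n$. If $\Pi$ is the orthogonal projection onto the kernel of $\Gamma-E$, then $\operatorname{tr}(E\Pi)=\operatorname{tr}(\Gamma\Pi)\ge N/2$. Hence $E$ has Frobenius norm at least $\sqrt N/2$, and some row $S$ has Euclidean norm at least $1/2$.

Apply the dual form of (4.1) with $q=2\log m$:
$$\tfrac12\le q^{k/2}\|e_S\|_{L_{q/(q-1)}}\le q^{k/2}\delta^{1-1/q}(3N)^{1/q}\le\big(3\delta(4\log m)^k\big)^{1/2}.$$
This contradicts the assumption on $\varepsilon$. ∎

**Remark 4.2.** For $\varepsilon=1/d$, take $m=\lfloor\sqrt d\rfloor$ and $k=\lfloor c\log d/\log\log d\rfloor$. This gives the third statement of the Introduction. The theorem applies to every sparse-grid method. It also applies to the networks of [5, 20], in which only the output weights depend on $f$, and do so linearly.

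## 5 Concluding remarks

We have determined $\log W_p(\varepsilon,d)$ up to absolute constants, jointly in all three parameters. Apart from the boundary condition, the lower bounds use only the $L_p$ estimate in (3.1). Theorems 4.1 and 4.2 therefore also hold for the relative error in $L_p$, for outputs vanishing on the boundary.

Some questions are left open. We have not found the exact exponent of $d$ for $2<p<\infty$ or for unrestricted depth. The construction involves a search over product vectors, and we do not claim that it runs in polynomial time. Finally, the argument rests on the positive kernel in Lemma 3.1 and does not cover $1<\alpha<2$.

## A Appendix: Auxiliary results and proof of Theorem 3.1

### A.1 Auxiliary results

In this subsection $p<\infty$. Put $\xi_x=t(x,\cdot)/\mu-1\in H$. Then
$$T_zh(x)=\langle h,1+z\xi_x\rangle,\qquad\langle\xi_x,1\rangle=0,\qquad\int\xi_x\,d\nu(x)=0.$$
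The first lemma compares distances between these vectors with the log-concavity of $w$.

**Lemma A.1.** *Let $\kappa(x,x')=\ln\dfrac{w((x+x')/2)^2}{w(x)w(x')}$. There is an absolute constant $0<a<1$ such that*
$$2a^2\|\xi_x-\xi_{x'}\|^2\le\kappa(x,x'),\qquad a^2\int\|\xi_x\|^2\,d\nu(x)\le\frac1{4p}.$$

*Proof.* Let $\vartheta(x)=\ln\frac x{1-x}$ and $\tau=|\vartheta(x)-\vartheta(x')|$. Direct differentiation gives
$$x(1-x)|\partial_xt(x,y)|\le2e^{-|\vartheta(x)-\vartheta(y)|}.$$
Thus, as a function of $\vartheta(y)$, the difference $|t(x,y)-t(x',y)|$ is bounded by the convolution of $2e^{-|\cdot|}$ with the indicator of an interval of length $\tau$. By (3.4), $dy/\mu(y)\le\frac12\,d\vartheta(y)$. Young's inequality yields
$$\|\xi_x-\xi_{x'}\|^2\le\min(2\tau^2,8\tau).$$

Put $\tau_1=|\ln\frac x{x'}|$ and $\tau_2=|\ln\frac{1-x}{1-x'}|$, so that $\tau_1+\tau_2=\tau$. By convexity,
$$\kappa=2\ln\cosh\frac{\tau_1}2+2\ln\cosh\frac{\tau_2}2\ge4\ln\cosh\frac\tau4\ge c\min(\tau^2,\tau).$$
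This proves the first inequality.

Since $w\le1/8$, we have $\kappa(x,x')\le\frac1{8w(x)}+\frac1{8w(x')}-2$. Hence $\iint\kappa\,d\nu\,d\nu\le1/p$ by (3.3). The second inequality follows because $\iint\|\xi_x-\xi_{x'}\|^2d\nu\,d\nu=2\int\|\xi_x\|^2d\nu$. ∎

For real or complex $h\in H^{\otimes d}$ define
$$\|h\|_\vee=\sup|\langle h,\psi_1\otimes\dots\otimes\psi_d\rangle|,$$
where the supremum is over real unit vectors $\psi_i\in H$. Let $D_k=\sum_{0\le j\le k}\binom dj$, so that $D_{-1}=0$.

**Lemma A.2.** *For every $d\ge1$, every integer $k\ge-1$ and every $h\in H^{\otimes d}$,*
$$\|T_a^{\otimes d}h\|_{L_p(\nu_d)}\le(2p)^{-(k+1)/2}\|h\|+D_k\|h\|_\vee.$$

*Proof.* Assume $h\ne0$. Define operators on $H$ by
$$B_x=J_{1/2}+B'_x,\qquad B'_xv=a\langle v,\xi_x\rangle\,1.$$
Each $B_x$ is invertible, and for all $x,x'$,
$$T_av(x)=\big\langle B_{x'}v,\ 1+2a(\xi_x-\xi_{x'})\big\rangle.$$
By Lemma A.1, the second vector has norm at most $(1+2\kappa)^{1/2}\le e^{\kappa(x,x')}$. Put
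$$u=T_a^{\otimes d}h,\qquad F(\boldsymbol x')=\|(B_{x'_1}\otimes\dots\otimes B_{x'_d})h\|_\vee>0.$$
Then $|u(\boldsymbol x)|\le F(\boldsymbol x')\exp\sum_i\kappa(x_i,x_i')$. Equivalently,
$$(|u|^p\nu_d)(\boldsymbol x)\cdot(F^{-p}\nu_d)(\boldsymbol x')\le\nu_d\Big(\frac{\boldsymbol x+\boldsymbol x'}2\Big)^2.$$

The Prékopa–Leindler inequality states that nonnegative measurable functions with $f_1(\boldsymbol x)f_2(\boldsymbol x')\le f_3(\frac{\boldsymbol x+\boldsymbol x'}2)^2$ satisfy $\int f_1\int f_2\le(\int f_3)^2$. Together with Jensen's inequality, it gives
$$\|u\|_{L_p(\nu_d)}\le\Big(\int F^{-p}d\nu_d\Big)^{-1/p}\le\int F\,d\nu_d.\tag{A.1}$$

Expand $(B_{x_1}\otimes\dots\otimes B_{x_d})h=\sum_{S\subset[d]}h_S(\boldsymbol x)$, where $h_S$ uses $B'_{x_i}$ for $i\in S$ and $J_{1/2}$ for $i\notin S$. Since $\int B'_x\,d\nu=0$, the $h_S$ are orthogonal in $L_2(\nu_d;H^{\otimes d})$. For $v\in H$, Lemma A.1 gives
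$$\int\|(J_{1/2}+\sqrt{2p}\,B_x')v\|^2d\nu\le|\langle v,1\rangle|^2+\big(\tfrac14+\tfrac12\big)\|v-\langle v,1\rangle\|^2\le\|v\|^2.$$
Tensor products of contractions between Hilbert spaces are contractions. Hence
$$\sum_S(2p)^{|S|}\int\|h_S\|^2d\nu_d\le\|h\|^2.$$
Since $\|\cdot\|_\vee\le\|\cdot\|$, the sum over $|S|>k$ contributes at most $(2p)^{-(k+1)/2}\|h\|$ to the right side of (A.1).

For each of the remaining $D_k$ sets we use $\|h_S(\boldsymbol x)\|_\vee\le\|h\|_\vee\prod_{i\in S}a\|\xi_{x_i}\|$. By Lemma A.1, the integral of this is at most $\|h\|_\vee$. ∎

Lemma A.2 concerns $T_a$, whereas we need $T=T_1$. The two will be linked by analytic continuation. Let $\Omega\subset\mathbb C$ be the interior of the convex hull of the disc $\{|z|\le a\}$ and the point $6/5$. This domain contains $[0,1]$ and does not depend on $p$.

**Lemma A.3.** *For $z\in\Omega$ and $j\ge1$ we have $\|\mathcal G_z^{\otimes j}h\|_p\le\omega^j\|h\|_\infty$.*

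*Proof.* Let $q=\max(p,2)$. The operator $T_a:H\to L_q(\nu)$ is a contraction, by Lemma A.2 with $k=-1$ if $q=p$, and by (3.5) if $q=2$. For $|z|\le a$, the operator $T_z=T_aJ_{z/a}$ is therefore a contraction from $L_q(\mu)$ to $L_q(\nu)$. By (3.5), so is $T_{6/5}$. As $T_z$ is affine in $z$, this holds on all of $\Omega$. By Fubini's theorem it holds for tensor powers. Now use (3.2). ∎

Let $P$ be piecewise linear interpolation on the mesh of width $1/M$, and put $R_z=P\mathcal G_z$. Let $\beta(x)=\big(\frac12\ln\frac1{x(1-x)}\big)^{1/2}$, and let $\beta_M(x)$ be the average of $\beta$ over the mesh cell containing $x$. Then $\|\beta\|_2=1$ and $\|\beta\|_p\le C\sqrt p$. Hence
$$\|\beta_M\|_p\le\min(C\sqrt p,\sqrt M).\tag{A.2}$$

**Lemma A.4.** *Let $z\in\Omega$. In (i) and (ii), let $h\in H$ and $u=\mathcal G_zh$.*

*(i) We have $|u-Pu|\le\|h\|/M$ and $|u'-(Pu)'|\le3\|h\|_\infty/M$. Both $|u'|$ and $|(Pu)'|$ are at most $2\|h\|_\infty$.*

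*(ii) If $0\le z\le1$, then $|u|\le\|h\|$, $|u'|\le\beta\|h\|$ and $|(Pu)'|\le\beta_M\|h\|$.*

*(iii) Let $\|\cdot\|_*$ be the supremum norm or the Hilbert norm. Suppose that $\|\mathcal G_z^{\otimes j}h\|_p\le\omega^j\|h\|_*$ for all $j$ and $h$. If $M\ge12d$, then*
$$\big\|(R_z^{\otimes(d-1)}-\mathcal G_z^{\otimes(d-1)})h\big\|_p\le\frac{24d}M\,\omega^{d-1}\|h\|_*.$$

*Proof.* We have $u''=-J_zh$, with $\|J_zh\|\le\frac65\|h\|$ and $\|J_zh\|_\infty\le3\|h\|_\infty$. Moreover, $(Pu)'$ is the cell average of $u'$. This gives the derivative bounds in (i).

The error $u-Pu$ is the integral of $J_zh$ against the Green kernel of one cell, which is at most $\min(1/M,\bar y)$. By (3.4), the square of this kernel has integral at most $1/(2M^2)$ with respect to $dy/\mu$. The Cauchy–Schwarz inequality completes (i).

Statement (ii) follows in the same way from $\|J_zh\|\le\|h\|$, $\int G^2\,dy/\mu\le1$ and
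$$\int\frac{(\partial_xG)^2}\mu\,dy\le\frac12\int_0^x\frac y{1-y}\,dy+\frac12\int_x^1\frac{1-y}y\,dy\le\beta(x)^2.$$

For (iii), expand the tensor power of $\mathcal G_z+(R_z-\mathcal G_z)$. In each term, freeze the variables in which $R_z-\mathcal G_z$ acts. Use (i) in these variables and the hypothesis in the others. The total is at most $\big((\omega+1/M)^{d-1}-\omega^{d-1}\big)\|h\|_*$, and $\omega\ge1/12$. ∎

### A.2 Proof of Theorem 3.1

Let first $p<\infty$, and write $f=\mathcal G^{\otimes d}g$ with $\|g\|_\infty\le1$.

*Step 1: passing from $z=1$ to $z=a$.* We estimate each partial derivative by freezing the differentiated variable. Lemma A.3 and Lemma A.4(i), (iii) then give, for $M\ge12d$ and $z\in\Omega$,
$$\|(R_z^{\otimes d}-\mathcal G_z^{\otimes d})g\|_{\mathring W^1_p}\le\frac{Cd}M\varrho,\qquad\|R_z^{\otimes d}g\|_{\mathring W^1_p}\le C\varrho.\tag{A.3}$$

Let $\varphi$ map the unit disc conformally onto $\Omega$, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry, its Taylor coefficients are real. The number $\zeta_0=\varphi^{-1}(1)\in(0,1)$ is an absolute constant. Expand
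$$J_{\varphi(\zeta)/a}^{\otimes d}\,g=\sum_{j\ge0}\zeta^jg_j.$$
The left side is a polynomial in $\varphi(\zeta)$, so this is a series in a finite-dimensional space.

For $|\zeta|\le a/2$, the Schwarz lemma gives $|\varphi(\zeta)|\le a$, so the left side has Hilbert norm at most 1. By Cauchy's estimate, $\|g_j\|\le(2/a)^j$.

On the other hand, $R_a^{\otimes d}g_j$ is the $j$th Taylor coefficient of $R_{\varphi(\zeta)}^{\otimes d}g$. By (A.3) and Cauchy's estimate, its norm in $\mathring W^1_p$ is at most $C\varrho$.

Put $g^*=\sum_{j\le C_1\ell}\zeta_0^jg_j$, where $C_1$ is a sufficiently large absolute constant. Using (A.3) also at $z=1$, we obtain
$$\|g^*\|\le A:=\varepsilon^{-C},\qquad\|f-R_a^{\otimes d}g^*\|_{\mathring W^1_p}\le\Big(\frac\varepsilon2+\frac{Cd}M\Big)\varrho.\tag{A.4}$$

*Step 2: greedy selection.* Start with $h=g^*$. As long as $\|h\|_\vee>A/\sqrt n$, choose a real unit product vector $\Psi$ with $|\langle h,\Psi\rangle|>A/\sqrt n$, and replace $h$ by $h-\langle h,\Psi\rangle\Psi$. Each step decreases $\|h\|^2$ by more than $A^2/n$. After at most $n$ steps we have
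$$g^*=\sum_{j\le n}c_j\Psi_j+h,\qquad|c_j|\le A,\quad\|h\|\le A,\quad\|h\|_\vee\le A/\sqrt n.$$
By Lemma A.4(ii), $R_a^{\otimes d}\sum_jc_j\Psi_j\in\Sigma(n,M,A)$.

*Step 3: the remainder.* Fix $i$ and $x_i$, and apply the functional $v\mapsto(R_av)'(x_i)$ to the $i$th variable of $h$. By Lemma A.4(ii), the result $\tilde h\in H^{\otimes(d-1)}$ satisfies
$$\|\tilde h\|\le\beta_M(x_i)\|h\|,\qquad\|\tilde h\|_\vee\le\beta_M(x_i)\|h\|_\vee.$$
Lemma A.2 with $k=-1$ verifies the hypothesis of Lemma A.4(iii) for $z=a$ and the Hilbert norm. Apply both lemmas to $\tilde h$ and take the $L_p$ norm in $x_i$. For every $k\ge0$, this and (A.2) give
$$\begin{aligned}\|R_a^{\otimes d}h\|_{\mathring W^1_p}&\le C\varrho A\,\|\beta_M\|_p\Big((2p)^{-(k+1)/2}+\frac{D_k}{\sqrt n}+\frac dM\Big)\\&\le C\varrho A\Big((2p)^{-k/2}+D_k\sqrt{\frac Mn}+\frac d{\sqrt M}\Big).\end{aligned}$$
Choose
$$k=\Big\lceil\frac{C_2\ell}{\log(2p)}\Big\rceil,\qquad M=\lceil(d/\varepsilon)^{C_2}\rceil,\qquad n=M^2D_k^2.$$
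If $C_2\ge2$, each of the last three terms is at most $\varepsilon^{C_2/2}$. For a sufficiently large absolute constant $C_2$, the total error, including (A.4), is at most $\varepsilon\varrho$.

It remains to estimate $n$. For $0<\theta\le1$ we have $D_k\le\theta^{-k}(1+\theta)^d$. The choice $\theta=(1+d/\ell)^{-1}$ gives
$$\log D_k\le k\log(1+d/\ell)+2\ell\le C\Lambda.$$
Hence $n,M,A\le2^{C\Lambda}$.

*Step 4: the case $p=\infty$.* For fixed $d$ and $\varepsilon$ and all sufficiently large finite $p$, we have $k=1$. Then $n,M,A$ do not depend on $p$ and are at most $(d/\varepsilon)^C$. The set $\Sigma(n,M,A)$ is a compact subset of a finite-dimensional space. So the approximants converge, along a sequence $p\to\infty$, to some $F\in\Sigma(n,M,A)$.

Since $\varrho\to8^{-d}$, we get $\|\partial_i(f-F)\|_q\le\varepsilon8^{-d}$ for every $i$ and every finite $q$. Letting $q\to\infty$ completes the proof. ∎
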